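\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pr}{\mathrm{price}}

\title{An Approximation Scheme for Cache Scheduling with Monotone Age Costs, Nearly Tight in the Price Ratio under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how closely one can approximate an optimal schedule for a cache that pays for both downloads and age of information (AoI). Ahani and Yuan proved this problem weakly NP-hard and gave a heuristic. We show that its approximability is governed by the ratio $\kappa$ between the unit prices of delivery from the server and from the cache. For nondecreasing AoI costs and finite $\kappa$, we compute a $(1+\eps)$-approximation deterministically in time $2^{O(\kappa\eps^{-3}\log^2(\kappa/\eps))}N^{O(1)}$, where $N$ is the input length. Content sizes are arbitrary, and no extra cache space is used. Under the exponential time hypothesis (ETH), time $2^{O(\kappa^{1-\eta})}N^{O(1)}$ is impossible for some fixed $\eps>0$ and every $\eta>0$, even with unit sizes and linear AoI costs. For unrestricted prices and nondecreasing AoI costs, we give a polynomial-time $7$-approximation and show that there is no polynomial-time approximation scheme unless P${}={}$NP.
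\end{abstract}

\section{Introduction}
A cache at a base station (BS) lets one transfer over the backhaul serve many requests. When contents change over time, the saving has a price, because users may receive an old version.

A caching schedule must therefore weigh popularity against freshness. Popularity determines which contents deserve the limited storage. Freshness, measured by the age of information (AoI), determines how often a stored content should be downloaded again. The two decisions interact: evicting a content is almost free just before it would have been refreshed anyway. Ahani and Yuan \cite{AY19} modeled this interaction as the update-enabled caching problem (UECP). They proved NP-hardness from Partition and developed a column generation method that performs well in simulations.

The works in \cite{AYS20,AY21,YDZY22} studied variants with backhaul limits, recommendations, and multiple cells. The hardness proofs in \cite{AY19,AYS20,AY21,YDZY22} all use a single time slot, so AoI plays no part in them. The algorithms for the general problems come with instance-wise bounds rather than worst-case ratios. Without AoI, offline caching with unequal sizes is strongly NP-hard \cite{CWMX12,FS15} and has a $4$-approximation \cite{BBFNS01}. Hardness of approximation for unit sizes is known for paging with write-backs \cite{BGHM19} or time windows \cite{GKP20}. The studies in \cite{BGKMW15,GMW22} gave polynomial-time approximation schemes (PTASs) for the related problem of unsplittable flow on a path. These do not apply directly to UECP, where the possible storage intervals of one content exclude each other. We are not aware of an earlier approximation scheme or inapproximability result for UECP.

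In this paper, we relate the approximability of UECP to the \emph{price ratio} $\kappa=\lceil c_s/c_b\rceil$, where $c_s$ and $c_b$ are the unit prices of delivery from the server and from the cache. The simulations in \cite{AY19} use $\kappa=10$. Throughout, AoI costs are nondecreasing in the age, and $N$ is the input length. Our results are the following.
\begin{itemize}
\item For $c_b>0$ and arbitrary sizes, we give a deterministic $(1+\eps)$-approximation that respects the cache capacity and runs in time $2^{O(\kappa\eps^{-3}\log^2(\kappa/\eps))}N^{O(1)}$ (Theorem~\ref{thm:main}).
\item Under the exponential time hypothesis (ETH), the exponent cannot be reduced to $O(\kappa^{1-\eta})$ for any $\eta>0$ once $\eps$ is a small enough constant. Consequently, a PTAS exists for $\kappa=O(\log N/(\log\log N)^2)$, and under ETH none exists for $\kappa\le(\log N)^{1+\eta}$ (Theorem~\ref{thm:hard} and Corollary~\ref{cor}).
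\item UECP is strongly NP-hard for every fixed pair of prices. With unrestricted prices it has no PTAS unless P${}={}$NP. Both statements hold with unit sizes and linear AoI costs (Theorem~\ref{thm:hard}).
\item For all prices, including $c_b=0$, UECP has a polynomial-time $7$-approximation (Theorem~\ref{thm:seven}).
\end{itemize}

\section{System Scenario and Problem Formulation}
\subsection{System Scenario}
There are $F$ contents and $T$ time slots. Content $f$ has size $l_f$, and the cache has capacity $S$ and is initially empty. Sizes and capacity are positive integers. The number $m_{tf}$ of requests for $f$ in slot $t$ is given. If $m_{tf}\ge1$, we call $(f,t)$ a \emph{demand}. Its \emph{volume} is $w_{tf}=l_fm_{tf}\ge l_f$. Denote by $w_t$, $W(I)$, and $W$ the total volume in slot $t$, in a set $I$ of slots, and in all slots, respectively.

A \emph{copy} of $f$ is an interval $[s,e]$ of slots. It is downloaded at the beginning of slot $s$ and stored without refreshing through slot $e$. Its AoI in slot $t$ is $t-s$. The copy \emph{crosses boundary $t$} if $s\le t<e$. A \emph{schedule} gives each content a set of disjoint copies. Thus a refresh ends one copy and starts another. The \emph{load} in a slot is the total size stored, and a schedule is \emph{feasible} if no load exceeds $S$. A demand that lies in no copy of its content is a \emph{miss}.

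\subsection{Cost Model}
Delivering a unit of data to a user costs $c_b$ from the cache and $c_s$ from the server, where $c_s>c_b\ge0$. Downloading a unit to the cache costs $c_s-c_b$. A request for $f$ served with AoI $i$ costs an additional $\lambda p_f(i)$, where $\lambda\ge0$ and $p_f(0)=0$. We assume that $p_f$ is nondecreasing, as is done explicitly in \cite{AY21,YDZY22}. All data are rational, and $m_{tf}$ and $p_f(i)$ are given as tables.

The total cost of a schedule $X$ is
\begin{equation}\label{eq:cost}
C(X)=c_bW+(c_s-c_b)E(X),
\end{equation}
where the \emph{excess} $E(X)$ is
\begin{equation}\label{eq:excess}
\begin{aligned}
E(X)={}&\sum_{\text{misses }(f,t)}w_{tf}+\sum_{\text{copies }(f,[s,e])}l_f\\
&+\frac{\lambda}{c_s-c_b}\sum_{\text{copies }(f,[s,e])}\ \sum_{t=s}^{e}m_{tf}p_f(t-s).
\end{aligned}
\end{equation}
Denote by $E^\circ(X)$ the sum of the first two terms.

\subsection{Problem Formulation}
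UECP asks for a feasible schedule minimizing \eqref{eq:cost}. This is the problem of \cite{AY19} in interval notation.\footnote{As in the system description and the subproblem of \cite{AY19}, a content can have AoI $i>0$ only if it had AoI $i-1$ in the preceding slot.} Denote by $\OPT$ and $E^*$ the optimal cost and excess. We use three operations on schedules. None of them increases the load or the AoI in any slot.

\emph{Trimming} shrinks a copy to the smallest interval containing the demands it serves, or deletes it if there are none. This does not increase $E$. In a trimmed schedule, each demand is a miss, a \emph{fetch} (a copy starts there), or a \emph{hit} (its copy also serves the previous demand for the content).

\emph{Splitting} a trimmed copy $[s,e]$ of $f$ at a boundary $t$ that it crosses replaces it by the trimmed versions of $[s,t]$ and $[t+1,e]$. This creates no miss and adds at most $l_f$ to $E$.

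The \emph{meet} $X\wedge X'$ consists of the nonempty intersections of a copy in $X$ with a copy of the same content in $X'$. Each miss or download of the meet occurs in the same slot in $X$ or $X'$. Therefore
\begin{equation}\label{eq:meet}
E(X\wedge X')\le E(X)+E^\circ(X'),
\end{equation}
and the same inequality holds for the cost incurred in each slot.

\subsection{Complexity Analysis}
We use the following standard consequence of the quasi-linear PCP theorem \cite{Dinur07} and the linear-size reductions in \cite{PY91}. There are constants $d\ge1$ and $\gamma\in(0,1)$ and a polynomial-time algorithm that maps a 3-CNF formula with $\nu$ clauses to a graph and an integer $\tau_0\le n$. The graph has $n\le\nu(\log\nu)^{O(1)}$ vertices and maximum degree at most $d$. Its vertex cover number $\tau$ is at most $\tau_0$ if the formula is satisfiable, and at least $\tau_0+\gamma n$ otherwise. We also use that, under ETH, satisfiability cannot be decided in time $2^{o(\nu)}$ \cite{IPZ01}.

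\begin{theorem}\label{thm:hard}
There is a constant $\eps_0>0$ for which the following hold, even if $l_f=1$ and $p_f(i)=i$ for all $f$, and $S=F-1$.
\begin{enumerate}
\item[(a)] For any fixed $c_s>c_b\ge0$, UECP is strongly NP-hard.
\item[(b)] If the prices are part of the input, or if $c_b=0$, it is NP-hard to approximate UECP within $1+\eps_0$.
\item[(c)] Under ETH, for no $\eta>0$ is there a $(1+\eps_0)$-approximation with running time $2^{O(\kappa^{1-\eta})}N^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each vertex of the above graph becomes a content with two useful refresh patterns. The more expensive pattern allows it to leave the cache once for each incident edge.

Let $R=2d$, $Q=\lceil24R/\gamma\rceil$, and $M=Qn$. We may assume $n\ge16R/\gamma$. Partition the edges greedily into $R$ matchings. The contents are the vertices and one more content $z$. Set $S=n$, $T=2RM$, and $\lambda=(c_s-c_b)/(2M^2)$. For $1\le j\le2R$, slot $jM$ is called \emph{anchor} $j$, and every vertex has $M$ requests there. Each edge of matching $r$ gets its own slot. These slots are consecutive and end immediately before anchor $2r$. In the slot of edge $uv$, every content other than $u$ and $v$ has one request. There are no other requests. We claim that
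\begin{equation}\label{eq:gap}
\frac{3Rn+\tau}{2}\le E^*\le\frac{3Rn+\tau}{2}+\frac{\gamma n}{4}.
\end{equation}

For the lower bound, fix a feasible schedule. Let $E_v$ be the excess due to the downloads of vertex $v$ and its misses and AoI at anchors. If $v$ misses an anchor, then $E_v\ge M\ge(3R+1)/2$. Otherwise its copies partition the anchors into runs. A run of $\ell$ anchors costs at least
\[
1+\frac{0+1+\dots+(\ell-1)}{2}=\frac{3\ell}{4}+\frac{(\ell-2)^2}{4}.
\]
The lengths sum to $2R$, so $\sum(\ell-2)^2$ is even. Thus $E_v\ge3R/2$, and $E_v\ge(3R+1)/2$ unless the runs are exactly the pairs $\{2r-1,2r\}$. In this last case we call $v$ \emph{regular}. A regular vertex is cached in every edge slot.

If both ends of an edge are regular, some other content is absent from the slot of that edge. This causes a miss that no $E_v$ counts. The irregular vertices, together with one end of each such edge, form a vertex cover. The lower bound follows.

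For the upper bound, take a minimum vertex cover. A vertex outside it uses the copies $[(2r-1)M,2rM]$ for $1\le r\le R$. A vertex in the cover is stored throughout $[M,T]$, except in the slots of its own edges. It is downloaded in slot $M$ and once for each $r$: just after its edge in matching $r$, or at anchor $2r$ if it has no such edge. Content $z$ has one copy covering the edge slots of each nonempty matching. This schedule is feasible and has no misses.

Downloads and anchors cost $3R/2$ for a vertex outside the cover. A vertex in the cover has $R+1$ downloads. Its AoI is at most $M+n$ at anchors $3,5,\dots,2R-1$, and at most $n$ at the other anchors. These cost at most $(3R+1)/2+R/Q$. Every vertex has at most $Rn$ requests in edge slots, each with AoI at most $3M$, which add at most $3R/(2Q)$. Content $z$ costs at most $2R$. As $3Rn/Q+2R\le\gamma n/4$, we obtain \eqref{eq:gap}.

By \eqref{eq:gap}, the satisfiable and unsatisfiable cases are separated by $\gamma n/4$ in $E^*$. All numerators and denominators are polynomially bounded, which proves (a). Both $E^*$ and $W/n$ are $O(n)$. If $c_b=0$, the gap is therefore a constant fraction of $\OPT$. The same is true for $c_b=1$ and $c_s=n+1$, where $\OPT=n(W/n+E^*)$. This proves (b). With the latter prices, $\kappa=n+1$, so an algorithm as in (c) would decide satisfiability in time $2^{o(\nu)}$.
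\end{proof}

\section{Reformulation of UECP}
We first express the removal of contents as a covering problem, which gives the constant-factor approximation. We then use the covering problem to decompose a near-optimal schedule into almost independent phases.

\subsection{A Covering Problem}
Suppose each content has a collection of \emph{permits}. A permit has a nonnegative price and spans an interval of slots. We require that a slot strictly between the ends of one permit is spanned by no other permit of the same content. A set $D$ of permits \emph{releases} $f$ in slot $t$ if it contains every permit of $f$ that spans $t$. This includes the case where there is no such permit. Denote by $\Lambda_t(D)$ the total size of the contents not released in $t$. Given limits $S_t\ge0$, we call $D$ \emph{admissible} if $\Lambda_t(D)\le S_t$ for all $t$.

For a positive integer $k$ and a set $P$ of contents, denote by $\rho(P)$ the total size of $P$ after its $k$ largest members are removed. It is zero if $|P|\le k$. Adding a content $f$ to $P$ increases $\rho(P)$ by an amount in $[0,l_f]$.

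The next proof adapts the interval covering argument of Bar-Noy et al.\ \cite{BBFNS01}, in the primal--dual form of \cite{CMSV17}.

\begin{lemma}\label{lem:cover}
An admissible set $D$ with the following properties can be found in polynomial time.
\begin{enumerate}
\item[(i)] $\pr(D)\le6\,\pr(D')$ for every admissible $D'$.
\item[(ii)] Let $P_t$ be the set of contents with a permit spanning $t$. If $S_t=\Lambda_t(\emptyset)-\rho(P_t)/k$ for all $t$, then $\pr(D)$ is at most $6/k$ times the total price of all permits.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $D_0=\emptyset$. In step $i$, choose a slot $t_i$ maximizing $r_i=\Lambda_{t_i}(D_{i-1})-S_{t_i}$, and stop if $r_i\le0$. For each content $f$ not released in $t_i$, pick one of its permits outside $D_{i-1}$ that spans $t_i$, and charge it $y_i\min\{l_f,r_i\}$. Here $y_i\ge0$ is the largest value for which no accumulated charge exceeds the price of its permit. Add one picked, fully paid permit $\pi_i$ to obtain $D_i$. After stopping, scan the added permits in reverse order and delete each one whose removal preserves admissibility. Call the result $D$.

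Fix $i$ and let $H=D_{i-1}\cup D$. A permit $\pi\in D$ picked in step $i$ equals $\pi_j$ for some $j\ge i$. When it was scanned, the current set was $D_{j-1}\cup D\supseteq H$. Hence $H\setminus\{\pi\}$ violates the limit in some slot $\omega(\pi)$. Since $H$ is admissible, $\pi$ spans $\omega(\pi)$ and $H$ releases its content there.

Divide these permits into three groups according to whether $\omega(\pi)$ is before, equal to, or after $t_i$. In a nonempty group, choose $\pi$ with $\omega=\omega(\pi)$ closest to $t_i$. For any other member $\pi'$, either $\omega=\omega(\pi')$ or $\omega$ lies strictly between the ends of $\pi'$. In both cases its content is released in $\omega$ by $H$, but not by $D_{i-1}$. The members belong to distinct contents, so $H\setminus\{\pi\}$ also releases it. If these other contents have total size $L$, then
\[
S_\omega<\Lambda_\omega(H\setminus\{\pi\})\le\Lambda_\omega(D_{i-1})-L\le S_\omega+r_i-L.
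\]
Thus $L<r_i$, and the group is charged at most $2y_ir_i$ in step $i$. All permits of $D$ are fully paid, so $\pr(D)\le6\sum_iy_ir_i$.

For (i), the contents released in $t_i$ by $D'$ but not by $D_{i-1}$ have total size at least $r_i$. Their picked permits lie in $D'$. Hence $D'$ is charged at least $y_ir_i$ in step $i$, and $\pr(D')\ge\sum_iy_ir_i$.

For (ii), it suffices to show that the total charge in step $i$ is at least $ky_ir_i$. This is clear if $k$ of the unreleased contents have size at least $r_i$. Otherwise, write $\rho=\rho(P_{t_i})$. The released members of $P_{t_i}$ have total size $\rho/k-r_i\ge0$. The unreleased members smaller than $r_i$ therefore have total size at least $\rho-(\rho/k-r_i)\ge kr_i$.
\end{proof}

\begin{theorem}\label{thm:seven}
For nondecreasing $p_f$ and any $c_s>c_b\ge0$, a feasible schedule with excess at most $7E^*$, and hence cost at most $7\,\OPT$, can be found in polynomial time.
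\end{theorem}
\begin{proof}
Give each demand $(f,t)$ a permit with span $\{t\}$ and price $w_{tf}-l_f$. Give each two consecutive demands $(f,t)$ and $(f,t')$ a \emph{gap permit} with span $[t,t']$ and price $l_f$. Set $S_t=S$, and let $l_0$ be the total size of the requested contents.

Take a trimmed optimal schedule. Let $D'$ contain the permit of each miss, and each gap permit that ends at a miss or fetch. The first demand for a content is not a hit, and no gap permit ends there. Thus $\pr(D')\le E^*-l_0$. If $f$ is absent in slot $t$, then neither a demand for $f$ in $t$ nor the next one after $t$ is a hit. So $D'$ releases $f$ in $t$, and $D'$ is admissible.

Compute $D$ by Lemma~\ref{lem:cover}. Let $X'$ be the feasible schedule whose copies are the maximal runs of slots in which a content is not released by $D$. These runs start and end at demands. The permit of each miss of $X'$ belongs to $D$, and so does each gap permit ending at a miss or fetch. Hence $E^\circ(X')\le\pr(D)+l_0\le6E^*$.

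Let $X$ be optimal when the capacity is ignored. It is found by one shortest path computation per content \cite[Theorem~2]{AY19}, and $E(X)\le E^*$. The meet $X\wedge X'$ is feasible, and by \eqref{eq:meet} its excess is at most $7E^*$.
\end{proof}

\subsection{Decomposition into Phases}
From now on, $c_b>0$. Let $1/\eps\ge6$ be an integer, and set
\[
k=\kappa/\eps,\qquad\Gamma=E^*+W/\kappa.
\]
Then $W/k\le\eps\Gamma$, and $(c_s-c_b)\Gamma\le\OPT$ by \eqref{eq:cost}.

We will allow at most $k$ copies to pass from one phase to the next. To avoid $N^{\Theta(k)}$ possibilities, we take them from a short list. Call a demand $(f,s)$ \emph{recent} at $t$ if $s\le t$ and $W([s,t])\le k^2l_f$. Call slot $t$ \emph{crowded} if more than $k^3$ demands are recent at $t$. Denote by $Y_t$ the set of demands $(f,s)$ that are recent at $t$ and whose slot $s$ is not crowded. In particular, $Y_0=\emptyset$.

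\begin{lemma}\label{lem:list}
For every $t$, $|Y_t|\le k^3$. The crowded slots have total volume at most $W/k$.
\end{lemma}
\begin{proof}
If $Y_t\neq\emptyset$, let $t'\le t$ be the last slot that is not crowded. Every member of $Y_t$ is recent at $t'$, which proves the first claim. The slots at which $(f,s)$ is recent have total volume at most $k^2l_f\le k^2w_{sf}$. Summing over all demands gives at most $k^2W$. This sum counts each crowded slot more than $k^3$ times.
\end{proof}

Let $\Sigma=\{2^j/k: j=0,1,\dots,\lfloor\log_2S\rfloor\}$. A set of boundaries containing $0$ and $T$ is called a set of \emph{cuts}. The slots $(a,b]=\{a+1,\dots,b\}$ between consecutive cuts form a \emph{phase}.

\begin{theorem}\label{thm:struct}
There are a feasible trimmed schedule $X$ with $E(X)\le E^*+14\eps\Gamma$ and a set of cuts with the following properties.
\begin{enumerate}
\item[(P1)] At most $k$ copies cross each cut $t$. Each such copy $[s,e]$ of a content $f$ has $(f,s)\in Y_t$.
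\item[(P2)] For each phase $I$ with at least two slots, there is $\sigma\in\Sigma$ such that $W(I)\le4k^2\sigma$ and the load in $I$ is at most $S-\sigma$. Moreover, for every $\delta>0$, the contents larger than $\delta$ have at most $k+9k\sigma/(\eps\delta)$ misses and fetches in $I$ in total.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: creating spare capacity.} The idea of giving up a small part of an optimum to gain spare capacity is used for unsplittable flow in \cite{BGKMW15}. Take a trimmed optimal schedule. Regard each copy as a permit whose price is the volume it serves, and delete the copies selected by Lemma~\ref{lem:cover}(ii). The resulting schedule $X'$ satisfies
\[
E(X')\le E^*+6W/k\le\Gamma.
\]
If $P'_t$ is the set stored by $X'$ in slot $t$, then its load is at most $S-\rho(P'_t)/k$, because $\rho$ is monotone.

\emph{Step 2: choosing the cuts.} Consider the contents whose copies in $X'$ cross boundary $t$. Let $K_t$ consist of the $k$ largest of them, or all of them if there are fewer. Let $u_t$ be the total size of the others. Let $g_t$ be the sum of $w_t/\kappa$, the volume missed by $X'$ in slot $t$, the sizes of its copies starting in $t$, and the sizes of its copies ending in $t$. Write $g(a,b]=\sum_{a<t\le b}g_t$. Then $u_0=u_T=0$ and $g(0,T]\le W/\kappa+2E(X')\le3\Gamma$.

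Boundary $0$ is a \emph{primary} cut. After a primary cut $a<T$, the next one is the first $b>a$ with $u_b\le\eps g(a,b]$. Between them we insert \emph{secondary} cuts from right to left. Put $b_0=b$, and let $b_{j+1}$ be the last $t$ with
\[
a<t<b_j\quad\text{and}\quad u_t\le\tfrac{\eps}{2}g(a,b_j].
\]
Stop when there is no such $t$. By the choice of $b$, we have $\eps g(a,b_{j+1}]<u_{b_{j+1}}$, so $g(a,b_{j+1}]<g(a,b_j]/2$. The values $u_t$ at these secondary cuts therefore sum to at most $\eps g(a,b]$. Altogether,
\begin{equation}\label{eq:cuts}
\sum_{\text{cuts }t}u_t\le2\eps g(0,T]\le6\eps\Gamma.
\end{equation}
By the choice of the secondary cuts, every phase $(a,b]$ satisfies
\begin{equation}\label{eq:inside}
u_t>\tfrac{\eps}{2}g(a,b]\qquad\text{for }a<t<b.
\end{equation}

\emph{Step 3: splitting.} Starting from $X'$, process the cuts from left to right. At cut $t$, split each current copy $[s,e]$ of a content $f$ that crosses $t$, unless $f\in K_t$ and $(f,s)\in Y_t$. Call the result $X$. Later splits neither create a copy crossing $t$ nor change the start of one, so (P1) holds.

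There are three kinds of split. Those with $f\notin K_t$ cost at most $6\eps\Gamma$ by \eqref{eq:cuts}. Those with $s$ crowded cost at most $W/k$ by Lemma~\ref{lem:list}, since each demand $(f,s)$ starts at most one split copy.

Each remaining split costs $l_f<W([s,t])/k^2$, which we charge to the slots of $[s,t]$. For a fixed content, these intervals are disjoint. Consider a slot of $[s,t]$, and let $t'\le t$ be the cut ending its phase. Then $f\in K_{t'}$, because either $t'=t$ or the copy survived cut $t'$. Each slot is thus charged at most $k$ times, and these splits cost at most $W/k$. Including Step~1, we get $E(X)\le E^*+14\eps\Gamma$.

\emph{Step 4: verifying (P2).} Let $I=(a,b]$ have at least two slots, and let $u=\min_{a<t<b}u_t$. By \eqref{eq:inside} and integrality, $1\le u\le S$. Choose $\sigma\in\Sigma$ with $k\sigma\le u<2k\sigma$. Each slot $t\in I$ is adjacent to a boundary inside $I$, so $\rho(P'_t)\ge u$. Its load is therefore at most $S-\sigma$. By \eqref{eq:inside}, $g(a,b]<4k\sigma/\eps$, and so $W(I)\le\kappa g(a,b]\le4k^2\sigma$.

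A copy of $X'$ that crosses $a$ either crosses the boundary attaining $u$ or ends in $I$. Hence $u_a\le u+g(a,b]$. In $X'$, the contents larger than $\delta$ have at most $g(a,b]/\delta$ misses and fetches in $I$. Splitting adds at most one fetch in $I$ for each copy of $X'$ crossing $a$, and no others. At most $k+u_a/\delta$ of these copies are larger than $\delta$. Finally,
\[
g(a,b]+u_a\le8k\sigma/\eps+2k\sigma\le9k\sigma/\eps.\qedhere
\]
\end{proof}

\section{Algorithm Design}
Our method is shown in Algorithm~\ref{alg}. A master problem chooses the cuts and the copies crossing them. A subproblem schedules one phase, using enumeration for large contents and a rounded linear program (LP) for small ones. We use the parameters
\[
h=\lceil\log_2(128k^3)\rceil,\qquad q=37kh/\eps^2.
\]

\begin{algorithm}
\caption{Approximation scheme for UECP}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the sets $Y_t$ and all states
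\FOR{each compatible pair of states $(a,A)$, $(b,B)$}
\IF{$b=a+1$}
\STATE Approximate a knapsack problem
\ELSE
\FOR{each $\sigma\in\Sigma$ with $W((a,b])\le4k^2\sigma$}
\FOR{each labeling of the large demands with at most $q$ misses and fetches}
\STATE Solve LP \eqref{eq:lp} and, if it is feasible, round it
\ENDFOR
\ENDFOR
\ENDIF
\STATE Add an arc for the cheapest solution found, if any
\ENDFOR
\STATE Join the solutions on a shortest path from $(0,\emptyset)$ to $(T,\emptyset)$
\end{algorithmic}
\end{algorithm}

\subsection{Master Problem}
A \emph{state} is a pair $(t,A)$, where $0\le t\le T$ and $A\subseteq Y_t$ consists of at most $k$ demands for distinct contents. It records the contents and starting slots of the copies crossing $t$. States $(a,A)$ and $(b,B)$ are \emph{compatible} if $a<b$ and every $(f,s)\in B$ with $s\le a$ belongs to $A$.

For such a pair, let $I=(a,b]$. A \emph{local schedule} of $f$ is a set of disjoint copies ending in $I$. Both ends of each copy must be demands for $f$ in $I$, except where the following two requirements prescribe otherwise.
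\begin{itemize}
\item If $(f,s)\in A$, there is a first copy, and it starts at $s$.
\item If $(f,s)\in B$, there is a last copy, and it is $[s,b]$.
\end{itemize}
Its cost $E_I$ is the part of \eqref{eq:excess} incurred in $I$, with a download counted in the slot where its copy starts. The meet of two local schedules of $f$ is again a local schedule.

The \emph{subproblem} is to choose local schedules for all contents, with load at most $S$ throughout $I$ and small total cost. For the solution found, we add an arc from $(a,A)$ to $(b,B)$ whose length is that cost. Along a path from $(0,\emptyset)$ to $(T,\emptyset)$, consecutive solutions agree on the copies crossing their common boundary. They therefore join into a feasible schedule whose excess is the length of the path.

\subsection{Subproblem}
Suppose first that $I=\{b\}$. A content occurring in $A$ or $B$ has at most one local schedule. If one of these does not exist, or if together they exceed $S$, no arc is added. Every other demand is either missed or fetched. Fetching uses space $l_f$ and saves $w_{bf}-l_f$. This is a knapsack problem with total profit at most $w_b$. The scheme of Ibarra and Kim \cite{IK75} solves it within a factor $1-1/k$ in time polynomial in $N$ and $k$. The additive error is at most $w_b/k$.

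Now let $|I|\ge2$. We try every $\sigma\in\Sigma$ with $W(I)\le4k^2\sigma$. Set
\[
\delta=\frac{\eps\sigma}{4h}.
\]
Call a content and its demands \emph{large} if its size exceeds $\delta$, and \emph{small} otherwise. There are at most $W(I)/\delta\le16k^2h/\eps$ large demands in $I$. We try every way of labeling at most $q$ of them as misses or fetches, and the rest as hits. The number of labelings is at most
\begin{equation}\label{eq:count}
(1+32k^2h/\eps)^q.
\end{equation}
Together with $A$ and $B$, a labeling determines at most one local schedule for each large content. Indeed, copies start at the fetches and at the slots given by $A$. Each ends at the last demand it serves, unless $B$ prescribes its end. We discard inconsistent labelings. For the others, let $L_t$ be the load of the large contents in slot $t$.

For each small $f$, we choose a probability distribution $\mu_f$ on its local schedules. Let $x_{tf}$ be the probability that $f$ is stored in slot $t$. We solve
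\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{\mu}\quad&\sum_{f\text{ small}}\ \sum_{X_f}\mu_f(X_f)E_I(X_f)\\
\text{s.t.}\quad&\sum_{f\text{ small}}l_fx_{tf}\le S-\sigma-L_t,\quad t\in I.
\end{aligned}
\end{equation}
This is a local version of the LP in \cite{AY19}, and it has a similar path structure. Take a node for each possible copy of $f$, and an arc to each later disjoint copy. Add a source and a sink whose arcs enforce $A$ and $B$, with a direct arc for the empty schedule when it is allowed. Nodes carry download and AoI costs, and arcs carry the intervening misses. The source--sink paths are exactly the local schedules. Thus \eqref{eq:lp} is an LP of polynomial size with one unit flow per content. Flow decomposition gives optimal distributions with supports of polynomial size.

\subsection{Rounding Algorithm}
We must round \eqref{eq:lp} using only the spare capacity $\sigma$. Occasionally taking the meet of two samples lowers the expected load by an amount proportional to its variance. This is what allows $\delta$ to be nearly as large as $\sigma$, and so keeps $q$ nearly linear in $\kappa$. We derandomize with Raghavan's method of pessimistic estimators \cite{Rag88}.

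\begin{theorem}\label{thm:round}
Suppose $W(I)\le4k^2\sigma$ and \eqref{eq:lp} is feasible with optimal value $Z$. In time polynomial in $N$ and $k$, one can deterministically find local schedules for the small contents with total cost at most $(1+2\eps)Z$ and load at most $S-L_t$ in every $t\in I$.
\end{theorem}
\begin{proof}
Independently for each small $f$, draw two independent samples from $\mu_f$. Use their meet with probability $\eps$, and the first sample otherwise. By \eqref{eq:meet}, the total cost $\hat Z$ has expectation at most $(1+\eps)Z$.

Let $\xi_{tf}\in[-1,1]$ be the indicator that $f$ is stored in slot $t$, minus $x_{tf}$. Writing $x=x_{tf}$, the indicator has mean $(1-\eps)x+\eps x^2$. Hence
\begin{align*}
\mathbb{E}\,\xi_{tf}&=-\eps x(1-x),\\
\mathbb{E}\,\xi_{tf}^2&=x(1-x)+(1-2x)\,\mathbb{E}\,\xi_{tf}\le2x(1-x).
\end{align*}
Put $\alpha_f=2hl_f/\sigma\le\eps/2$ and
\[
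\Pi_t=\prod_{f\text{ small}}\bigl(1+\alpha_f\xi_{tf}+\alpha_f^2\xi_{tf}^2\bigr).
\]
Each factor is positive and has expectation at most $1-\alpha_f(\eps-2\alpha_f)x(1-x)\le1$. By independence, $\mathbb{E}\,\Pi_t\le1$. Also, $e^y\le1+y+y^2$ for $|y|\le1$, so
\begin{equation}\label{eq:exp}
\Pi_t\ge\exp\Bigl(\frac{2h}{\sigma}\sum_{f\text{ small}}l_f\xi_{tf}\Bigr).
\end{equation}

Only a few slots need to be checked. Partition $I$ greedily into blocks: start a block with the next slot, and extend it as long as its volume stays at most $\sigma/4$. A block is either a single slot or has volume at most $\sigma/4$. Any two consecutive blocks together have volume greater than $\sigma/4$. Thus there are at most $32k^2$ blocks. Let $J$ be the set of their first slots, and define
\[
\Phi=\hat Z/Z+4\cdot2^{-h}\sum_{t\in J}\Pi_t.
\]
If $Z=0$, then $\hat Z$ is always zero and we omit the first term. By the choice of $h$, $\mathbb{E}\,\Phi\le1+\eps+1/k\le1+2\eps$.

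Fix the outcomes of the contents one at a time, never increasing the conditional expectation of $\Phi$. Each content has polynomially many outcomes, and independence lets us compute these expectations exactly in rational arithmetic. We end with $\Phi\le1+2\eps$. In particular, $\hat Z\le(1+2\eps)Z$, and $\Pi_t<2^h<e^h$ for all $t\in J$. By \eqref{eq:exp}, $\sum_fl_f\xi_{tf}<\sigma/2$ for $t\in J$.

Consider a block with more than one slot. If $f$ has no demand in it, then every local schedule of $f$ stores $f$ in all of the block or in none of it. So $\xi_{tf}$ is constant on the block. The other contents have total size at most $\sigma/4$, and each of their values $\xi_{tf}$ changes by at most $2$. Hence $\sum_fl_f\xi_{tf}<\sigma$ for every $t\in I$. The constraint in \eqref{eq:lp} now gives the load bound.
\end{proof}

\section{Performance Analysis}
\begin{theorem}\label{thm:main}
Suppose $c_s>c_b>0$ and every $p_f$ is nondecreasing, and let $\kappa=\lceil c_s/c_b\rceil$. For any $\eps\in(0,1]$, a feasible schedule with cost at most $(1+\eps)\OPT$ can be computed deterministically in time
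\[
2^{O(\kappa\eps^{-3}\log^2(\kappa/\eps))}N^{O(1)},
\]
where the hidden constants are absolute.
\end{theorem}
\begin{proof}
First let $1/\eps\ge6$ be an integer, and run Algorithm~\ref{alg}. Take the schedule $X$ and the cuts from Theorem~\ref{thm:struct}. By (P1), the copies crossing the cuts define a sequence of states from $(0,\emptyset)$ to $(T,\emptyset)$. Consecutive states are compatible, and $X$ induces a solution of each subproblem.

A phase $I=\{b\}$ gets an arc of length at most $E_I(X)+w_b/k$. For a longer phase, the algorithm tries the value $\sigma$ given by (P2). The number of large misses and fetches of $X$ in this phase is at most
\[
k+\frac{9k\sigma}{\eps\delta}=k+\frac{36kh}{\eps^2}\le q,
\]
so the labeling of $X$ is also tried. For that labeling, the local schedules of the small contents in $X$ are feasible for \eqref{eq:lp}. By Theorem~\ref{thm:round}, the phase gets an arc of length at most $(1+2\eps)E_I(X)$.

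The shortest path therefore has length at most
\[
(1+2\eps)(E^*+14\eps\Gamma)+W/k\le E^*+22\eps\Gamma.
\]
Since $(c_s-c_b)\Gamma\le\OPT$, the output costs at most $(1+22\eps)\OPT$.

By Lemma~\ref{lem:list}, there are at most $(T+1)(k^3+1)^k$ states. Each pair of states requires at most $1+\log_2S$ values of $\sigma$. By \eqref{eq:count}, each value requires $2^{O(k\eps^{-2}\log^2k)}$ labelings. Each labeling is processed in time polynomial in $N$ and $k$. As $k=\kappa/\eps$, this gives the stated running time. For a general $\eps$, run the algorithm with accuracy $1/\lceil22/\eps\rceil$.
\end{proof}

\begin{corollary}\label{cor}
With nondecreasing AoI costs, UECP has a PTAS on instances with $\kappa=O(\log N/(\log\log N)^2)$. Under ETH, for any $\eta>0$, it has no PTAS on instances with $\kappa\le(\log_2N)^{1+\eta}$, even with unit sizes and linear AoI costs.
\end{corollary}
\begin{proof}
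In the first case, the running time in Theorem~\ref{thm:main} is polynomial for each fixed $\eps$. For the second, take the instances used for Theorem~\ref{thm:hard}(c). Append slots without requests until $\log_2N\ge\kappa^{1/(1+\eta)}$. This leaves the optimum unchanged. A PTAS would approximate these instances within $1+\eps_0$ in time $2^{O(\kappa^{1/(1+\eta)})}=2^{o(\nu)}$, contradicting ETH.
\end{proof}

\section{Conclusions}
We have shown that the price ratio controls the approximability of UECP with nondecreasing AoI costs. For any fixed accuracy, time $2^{O(\kappa\log^2\kappa)}N^{O(1)}$ suffices. For a small enough fixed error, the exponent of $\kappa$ cannot be lowered under ETH. With unrestricted prices, the best polynomial-time ratio lies between $1+\eps_0$ and $7$, unless P${}={}$NP. Determining this ratio and the best dependence on $\eps$ remain open. The constants in our scheme are large, and we have not evaluated it experimentally.

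\end{document}
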